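# On the Cost of Arity Constraints in Non-Projective Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-factored non-projective parsing takes polynomial time when a word may have any number of dependents, and is hard when it may have only one. We study the range in between, for sentences of $n$ words whose arity bounds are all at least $d$. Up to polynomial factors, the partition function can be computed deterministically in time $d^{(2+o(1))n/d}$, as a signed sum of reweighted edge-factored partition functions. We prove unconditionally that every such sum has $d^{(2-o(1))n/d}$ terms, when all bounds equal $d$ and both $d$ and $n/d$ grow. For arbitrary algorithms that handle all large $d$, and ignoring quasi-polynomial factors, the constant 2 can be lowered if and only if the satisfying assignments of a branching program can be counted exponentially faster than by exhaustive search. For integer log-weights given in unary, the argmax takes deterministic time only $d^{(1+o(1))n/d}$. In the same sense, the constant 1 cannot be lowered unless branching program satisfiability has such a speed-up.

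## 1 Introduction

A dependency parser assigns a head to each word of a sentence so that the resulting edges form a tree. In an *edge-factored* model, the weight of a tree is the product of the weights of its edges. Even when edges may cross, the best tree, the partition function and the edge expectations of such a model can be computed in polynomial time.

These models cannot limit the *arity* of a word, that is, its number of dependents. McDonald and Satta (2007) showed that arity bounds make all three problems hard. Their proof sets every bound to 1, so that trees become Hamiltonian paths. A bound of $n$, on the other hand, constrains nothing. This leaves open how quickly tractability returns as the bounds grow, and whether it returns at the same rate for the three problems.

Our aim is to answer both questions down to the leading constant in the exponent. Let $d$ be the smallest arity bound. We first give deterministic algorithms. Up to polynomial factors, the partition function and edge expectations take time $d^{(2+o(1))n/d}$. The argmax, for integer log-weights in unary, takes time $d^{(1+o(1))n/d}$. The saving comes from the structure of an optimal tree, whose words of high arity can be located with very little search.

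We then turn to lower bounds. The first is unconditional: our formula for the partition function uses essentially the smallest possible number of edge-factored models. The others concern arbitrary algorithms that work for all large $d$. Lowering the constant 2 is equivalent to beating exhaustive search for counting the satisfying assignments of branching programs. Lowering the constant 1 would beat exhaustive search for their satisfiability. If the latter is impossible, then the cost of summing over arity-bounded trees is asymptotically the square of the cost of maximizing over them.

### 1.1 Related Work

The Matrix Tree Theorem was brought to parsing by McDonald and Satta (2007), Koo et al. (2007) and Smith and Smith (2007). Undirected spanning trees with general degree constraints can be found in time $2^{n+o(n)}$ (Fomin et al., 2012; Nederlof, 2013). Bojikian et al. (2026) give tight conditional bounds in terms of graph width parameters.

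The closest work is that of Gabizon et al. (2015). They combine the Matrix Tree Theorem with the monomial test of Abasi et al. (2014) to detect a spanning tree of maximum degree $d$ in randomized time $2^{O(n\log d/d)}$. When all bounds equal $d$ and $d+1$ is prime, that randomized test already attains the leading constant 1. Gutin et al. (2021) list a deterministic $2^{O(n\log d/d)}$ algorithm as an open problem. Our algorithms are deterministic, allow any bounds, and also count.

The lower bound of Gabizon et al. is $2^{\Omega(n/d)}$, under the Exponential Time Hypothesis (ETH). Bonamy et al. (2019) show under ETH that the logarithm is needed for monomial testing in general circuits, but their result does not concern trees. For weighted directed trees we obtain both the logarithm and the constant in front of it. We assume neither ETH nor its strong form; see Kundu et al. (2026) for subexponential algorithms outside that framework. Following Abboud et al. (2016), we reduce from branching programs instead.

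Several tools are borrowed. Björklund et al. (2017) apply inclusion–exclusion to Laplacian determinants, and Pratt (2019) relates sieves to ranks of polynomials. Bounding the size of a sum of products by a matrix rank is standard (Nisan, 1991). Our hashing of words into groups is in the spirit of the multiset separators of Gabizon et al. The use of the spheres of Behrend (1946) to keep copies of a variable consistent is from Abboud et al. (2019).

## 2 Preliminaries

A sentence has nodes $V=\{0,1,\dots,n\}$, where 0 is the root. Each edge $(i,j)$ with $i\ne j$ and $j\neq0$ has a weight $w_{ij}\ge0$. We omit labels, since parallel edges can be summed or maximized over in advance. A *tree* is a directed spanning tree rooted at 0. Write $w(T)=\prod_{(i,j)\in T}w_{ij}$ and $Z(w)=\sum_Tw(T)$.

**Matrix Tree Theorem** (Tutte, 1984): *Let $Q$ be the matrix indexed by $1,\dots,n$ with $Q_{jj}=\sum_{i\in V\setminus\{j\}}w_{ij}$ and $Q_{ij}=-w_{ij}$ for $i\ne j$. Then $\det Q=Z(w)$.*

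Let $a_T(i)$ be the arity of $i$ in $T$, and let $a_T(P)=\sum_{i\in P}a_T(i)$. Thus $a_T(V)=n$. Given integer bounds $\phi(i)$, a tree is *admissible* if $a_T(i)\le\phi(i)$ for all $i$. Throughout,
$$d=\min_i\phi(i),\qquad 2\le d\le n,\qquad k=n/d .$$
We consider three problems.

- The *partition function* $Z^\phi(w)$ is the total weight of the admissible trees. Weights are non-negative integers in binary.
- The *expectation* of an edge is the total weight of the admissible trees that contain it. As in McDonald and Satta (2007), it is not normalized.
- The *argmax* is an admissible tree of largest weight. Here $w_{ij}=2^{-c_{ij}}$, where the *cost* $c_{ij}$ is $\infty$ or a non-negative integer in unary.

Logarithms have base 2, and $o(1)$ refers to $d\to\infty$, uniformly in $n$. The notation $O^*$ hides a polynomial in the input length that does not depend on $d$. For real $0<x\le g$ we use the standard estimate
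$$\binom g{\le x}:=\sum_{s\le x}\binom gs\le(eg/x)^x. \tag{1}$$

A *mixture* of size $\rho$ for $\phi$ consists of complex numbers $\mu_t$ and $z^t_{ij}$, for $1\le t\le\rho$, such that
$$Z^\phi(w)=\sum_{t=1}^\rho\mu_t\,Z\big((z^t_{ij}w_{ij})_{ij}\big)\quad\text{for all }w.$$
By comparing coefficients, this holds exactly when every tree $T$ satisfies
$$\mathbf 1[T\text{ is admissible}]=\sum_{t=1}^\rho\mu_t\prod_{(i,j)\in T}z^t_{ij}. \tag{2}$$

## 3 Arity-bounded Models

### 3.1 Partition Function and Edge Expectations

A tree can violate at most $k$ bounds, so inclusion–exclusion stops early. We state this for bounds on groups of nodes, which the argmax will need.

**Lemma 1.** *Let $P_1,\dots,P_g$ partition $V$, and let $b_1,\dots,b_g\ge d$ be integers. One can list at most $\binom g{\le k}(e(d+1))^k$ pairs $(\mu,z)\in\mathbb Q\times\{0,\dots,n\}^V$, in polynomial time each, such that for every tree $T$,*
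$$\sum_{(\mu,z)}\mu\prod_{(i,j)\in T}z_i=\mathbf 1[a_T(P_l)\le b_l\text{ for all }l].$$

*Proof.* Put $a_l=a_T(P_l)$. Since $\sum_la_l=n$, the right side equals
$$\sum_{I\subseteq\{1,\dots,g\},\ |I|\le k}(-1)^{|I|}\prod_{l\in I}\mathbf 1[a_l>b_l].$$
Fix $I$ and let $\Delta=\{y\in\mathbb N^I:\sum_ly_l\le n\}$. For a polynomial $p$ of total degree at most $n$ in variables $(x_l)_{l\in I}$, Newton's interpolation formula reads
$$p(x)=\sum_{y\in\Delta}p(y)\sum_{m\in\Delta}\prod_{l\in I}(-1)^{m_l-y_l}\binom{m_l}{y_l}\binom{x_l}{m_l}.$$
Take $p=\prod_{l\in I}x_l^{a_l}$. On both sides, add up the coefficients of the monomials in which every $x_l$ has exponent above $b_l$. Let $\lambda_l(m)$ be the sum of the coefficients of degree above $b_l$ in $\binom xm$. With $0^0=1$, we obtain
$$\prod_{l\in I}\mathbf 1[a_l>b_l]=\sum_{y\in\Delta}\mu_y\prod_{l\in I}y_l^{a_l},$$
where $\mu_y$ is the sum of the coefficients of degree at most $n$ in
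$$\prod_{l\in I}\ \sum_{m=0}^n(-1)^{m-y_l}\binom m{y_l}\lambda_l(m)X^m. \tag{3}$$
This product takes polynomial time to compute.

For each $(I,y)$, output $\mu=(-1)^{|I|}\mu_y$. Set $z_i=y_l$ if $i\in P_l$ with $l\in I$, and $z_i=1$ otherwise. The number of pairs is as stated, because $|\Delta|=\binom{n+|I|}{|I|}\le(e(n+k)/k)^k=(e(d+1))^k$. ∎

**Theorem 1.** *Every $\phi$ has a mixture of size at most $(e(d+1))^{2n/d}$. The partition function and all edge expectations can be computed deterministically in time $O^*((e(d+1))^{2n/d})$.*

*Proof.* Apply Lemma 1 to the $n+1$ singletons with bounds $\phi(i)$. By (1), $\binom{n+1}{\le k}\le(e(d+1))^k$. Each term is evaluated with one determinant, and all terms have the common denominator $(n!)^{\lfloor k\rfloor}$. For the expectation of $(i,j)$, set the weights of the other edges into $j$ to zero. ∎

### 3.2 Finding the Argmax

Theorem 1 pays about $d^k$ to choose the nodes that violate their bounds, and another $d^k$ to track their arities. For the argmax, we remove almost all of the first factor.

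**Theorem 2.** *For integer costs in unary, the argmax can be found deterministically in time $O^*(d^{(1+o(1))n/d})$.*

Assume $d\ge8$ and put $r=\lceil\log d\rceil$. Suppose that some admissible tree has finite cost. Among the optimal ones, let $T^*$ minimize the sum of the indices of the heads. Call a node *heavy* if its arity in $T^*$ exceeds $d/2$, and *light* otherwise. The set $H$ of heavy nodes has fewer than $2k$ elements.

Each word $j$ ranks its possible heads $i$ by increasing $c_{ij}$, with ties broken by increasing $i$. Then:

(∗) *Every light node that $j$ ranks before its head in $T^*$ is a proper descendant of $j$.*

Otherwise, attaching $j$ to that node would give an admissible tree that contradicts the choice of $T^*$.

**Lemma 2.** *In time $O^*(r^{O(k)})$ one can list $r^{O(k)}$ sets, one of which is $H$.*

*Proof.* Suppose first that we may ask whether a node is heavy. We maintain the set $A$ of nodes found to be heavy, initially empty. The *shortlist* of a word $j$ consists of its first $r$ possible heads outside $A$, or all of them if there are fewer. A node is *popular* if it is on at least $d/4$ shortlists. While some popular node has not been asked about, we ask about the first such node. If it is heavy, we add it to $A$ and update the shortlists.

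A light node never leaves a shortlist, so once popular it stays popular. The shortlists have total length at most $rn$. Hence at most $4rk$ answers are negative, and fewer than $2k$ are positive. We can therefore dispense with the questions by trying every set of positions for the positive answers. By (1), there are at most $(e(2r+1))^{2k}$ such sets.

Consider the end of the run with correct answers, and let $U=H\setminus A$. No node of $U$ is popular. The nodes of $U$ have at least $|U|d/2$ children in $T^*$. We divide these children $j$ into three classes.

1. *The subtree of $j$ meets $U$.* Map $j$ to a node of $U$ of least depth in its subtree. The nearest proper ancestor of that node in $U$ is the head of $j$, so the map is injective. There are at most $|U|$ such children.

2. *The subtree of $j$ avoids $U$ and has more than $r$ nodes.* These subtrees are disjoint, since one that properly contained another would contain a node of $U$. There are at most $n/r$ such children.

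3. *The subtree of $j$ avoids $U$ and has at most $r$ nodes.* Then the shortlist of $j$ meets $U$. If it did not, it would consist of $r$ light nodes ranked before the head of $j$, and by (∗) $j$ would have $r$ proper descendants. As no node of $U$ is popular, there are at most $|U|d/4$ such children.

Thus $|U|d/2\le|U|+n/r+|U|d/4$, which gives $|U|\le8k/r$. By (1), there are at most $(er(d+1)/8)^{8k/r}=2^{O(k)}$ sets of at most this size. We list the union of each of them with each possible final $A$. ∎

The light nodes can share their bounds.

**Lemma 3.** *Given $H$, one can list in time $O^*(2^{O(k)})$ a family of partitions of $V\setminus H$, each with $O(rk)$ groups. In one of them, every group $P$ has $a_{T^*}(P)\le d$.*

*Proof.* Let $g=\lceil2rk\rceil$. Carter and Wegman (1979) give an explicit family of $O(n^2)$ maps from $V$ to $g$ buckets, in which any two distinct nodes collide with probability at most $1/g$. Apply a random member to the light nodes. Call a bucket *overloaded* if its total arity in $T^*$ exceeds $d$.

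For a light node $i$, the other nodes in its bucket have expected total arity at most $n/g\le d/(2r)$. If the bucket is overloaded, that total exceeds $d/2$. By Markov's inequality, this has probability at most $1/r$. So for some map, the overloaded buckets have total arity at most $n/r$.

Scan each overloaded bucket in order of index, and cut as soon as the current piece has total arity above $d/2$. Every piece has total arity at most $d$, and there are at most $2k/r$ cuts in all. It suffices to list every map together with every set of at most $2k/r$ cut positions. By (1), there are $2^{O(k)}$ such sets. ∎

*Proof of Theorem 2.* Take each set of size below $2k$ from Lemma 2, and each partition of its complement from Lemma 3. Make each node $i$ of the set a singleton group with bound $\phi(i)$. Give every other group the bound $d$. Any tree that respects these group bounds is admissible, and $T^*$ respects them for at least one choice.

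Let $M=(n+1)^n$, which exceeds the number of trees. For each choice, use Lemma 1 and the Matrix Tree Theorem, with weights $M^{-c_{ij}}$, to sum over the trees that respect the group bounds. If their least cost is $c<\infty$, the sum lies in $[M^{-c},M^{1-c})$ and so determines $c$. Otherwise it is zero. The least value over all choices is the optimal cost.

There are $O^*(r^{O(k)})$ choices. Each has $O(rk)$ groups, so it needs $r^{O(k)}d^k$ determinants. The total time is $O^*(r^{O(k)}d^k)=O^*(d^{(1+o(1))k})$. For $d<8$, use the partition into singletons instead.

To recover a tree, delete the edges one at a time, restoring an edge whenever its deletion raises the optimal cost. ∎

### 3.3 Comparison of the Three Problems

Table 1 places these algorithms beside the lower bounds of Section 5.

| | Constant $c$ in $d^{(c+o(1))n/d}$ | Optimality of $c$ |
|---|---|---|
| size of a mixture | 2 | unconditional |
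| partition function, expectations | 2 | equivalent to Hypothesis #BP |
| argmax (unary costs) | 1 | implied by Hypothesis BP |

Table 1: The cost of arity bounds. The hypotheses are defined in Section 5.2.

## 4 Applications

A log-linear model restricted to admissible trees assigns $T$ the probability $w(T)/Z^\phi(w)$. Its feature expectations are linear combinations of edge expectations, divided by $Z^\phi(w)$. Theorem 1 therefore gives the likelihood and its gradient from the edge weights. The time is polynomial whenever $d=\Omega(n)$.

Both algorithms also apply to undirected spanning trees of maximum degree $b\ge3$. Choose a root, replace each edge by two opposite edges, and set $\phi(0)=b$ and $\phi(i)=b-1$ elsewhere. Such trees can thus be found deterministically in time $O^*(b^{(1+o(1))n/b})$ and counted in time $O^*(b^{(2+o(1))n/b})$. This answers the derandomization question in Section 1.1.

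## 5 Limits on Further Improvement

### 5.1 Mixtures of Edge-factored Models

The mixture of Theorem 1 scales all edges out of a node by the same number. Scaling each edge separately does not improve the leading constant.

**Theorem 3.** *Let $\phi\equiv d$. For every integer $2\le q\le d/2$, every mixture has size at least $(q^2-1)^{\lfloor(n-1)/(d+2q)\rfloor}$. Hence the least size of a mixture is $d^{(2\pm o(1))n/d}$ as $d$ and $n/d$ both tend to infinity.*

*Proof.* Form $\kappa=\lfloor(n-1)/(d+2q)\rfloor$ disjoint blocks of words. Each block has $q$ *hubs*, one *spare* node, $d-1$ *left* leaves and $q$ *right* leaves. Fix a path from the root through all hubs and spare nodes, and then through the words outside the blocks. At least one such word exists, so every hub and spare node has exactly one child on the path.

Within a block, a *left choice* $(h,a)$ attaches the first $d-a$ left leaves to hub $h$ and the others to the spare node. A *right choice* $(h',b)$ attaches the first $b$ right leaves to hub $h'$ and the others to the spare node. Here $1\le a,b\le q$. Any left and right choices in all blocks give a tree.

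A spare node has arity at most $2q-1\le d$. So a block violates a bound exactly when $h=h'$ and $1+(d-a)+b>d$, that is, when $h=h'$ and $b\ge a$. The $q^2\times q^2$ matrix that records these violations is block diagonal with unitriangular blocks, and so has full rank. The matrix that records admissibility is the all-ones matrix minus this one. Its rank is at least $q^2-1$.

Now index rows by the left choices in all blocks, and columns by the right choices. The left side of (2) becomes the $\kappa$-fold Kronecker power of the admissibility matrix, of rank at least $(q^2-1)^\kappa$. Each term on the right side is a function of the row times a function of the column, so it has rank at most 1. This proves the first claim.

For the second, take $q=\lfloor d/\log d\rfloor$ and use Theorem 1. ∎

### 5.2 Branching Programs

A *branching program* on $N$ Boolean variables has a finite set of states, a start state, an accepting state and a sequence of instructions. Each instruction names a variable and gives the next state as a function of the current state and that variable. An assignment *satisfies* the program if the final state is the accepting one.

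The *size* $S$ is $N$ plus the product of the numbers of states and instructions. An *$R$-program* has at most $R$ states and reads each variable at most $R$ times. Thus every program is an $S$-program. A Boolean circuit of fan-in two and depth $h$ can be converted to a program with five states and at most $4^h$ instructions (Barrington, 1989).

Write $\mathrm{qp}(S)$ for any bound of the form $2^{(\log S)^{O(1)}}$.

**Hypothesis BP.** *For no $\varepsilon>0$ can satisfiability of branching programs be decided in time $2^{(1-\varepsilon)N}\mathrm{qp}(S)$.*

**Hypothesis #BP.** *For no $\varepsilon>0$ can their satisfying assignments be counted in that time.*

The first implies the second. Strong ETH implies both, since a CNF formula is a small branching program. We know of no implication from either hypothesis back to ETH.

Our reductions pass through an intermediate problem. A *path system* of dimension $m$ is an acyclic multigraph with a source $\sigma$ and a sink $\omega$, in which all $\sigma$–$\omega$ paths have the same number $J\ge2$ of arcs. Each arc $f$ has a non-zero label $u_f\in\mathbb N^m$, and there is a target $\tau\in\mathbb N^m$. A *solution* is a $\sigma$–$\omega$ path $\pi$ whose label sum $u(\pi)$ equals $\tau$.

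Put $t_i=\sum_f(u_f)_i$, summed over all arcs. The system is *$D$-small* if $t_i,\tau_i\le D$ for all $i$ and it has at most $mD$ vertices.

**Lemma 4.** *For every $\eta>0$ there is a constant $C'$ with the following property. From an $R$-program with $R\ge2$ and an integer $D\ge R^{C'}$, one can build a $D$-small path system of dimension $m\le(1+\eta)N/\log D+1$, in time polynomial in $N$ and $D$. Its number of solutions is a known power of two times the number of satisfying assignments.*

*Proof.* For an integer $p\ge4$, put
$$\beta=\Big\lfloor\frac{\log D}{p^2+2p}\Big\rfloor,\qquad B=2^\beta,\qquad \ell=(p-3)\beta,\qquad\lambda=\ell R.$$
By choosing first $p$ and then $C'$ large enough, we have
$$p\ell\ge\frac{\log D}{1+\eta},\qquad p\le B,\qquad 3\lambda\le B^{1/p}.$$
Let $m=\lceil N/(p\ell)\rceil$. Add unused variables until there are $mp\ell$, and divide them into $mp$ blocks of size $\ell$. Add instructions that leave the state unchanged until each variable is read exactly $R$ times. Each block is then read $\lambda$ times.

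The points of $\{1,\dots,B\}^p$ have at most $pB^2$ distinct squared norms. So at least $B^{p-3}=2^\ell$ of them have the same norm. Encode the assignments $\alpha$ to a block by distinct points $\psi(\alpha)$ of this norm.

For the moment, give each block $p$ coordinates of its own. The source represents the start state, and after each instruction there is a layer with one vertex per state. Consider an instruction that reads a variable in some block. For each vertex of the preceding layer and each assignment $\alpha$ to that block, add an arc to the resulting state. Its label is $\psi(\alpha)$ on the coordinates of the block, and zero elsewhere.

From the accepting vertex of the last layer, continue through one new vertex per block, the last of which is $\omega$. The step for a block has one parallel arc for each assignment $\alpha$, labeled $\lambda((B+1)\mathbf 1-\psi(\alpha))$ on the coordinates of that block. The target is $\lambda(B+1)$ in every coordinate.

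Suppose a path uses $\alpha_1,\dots,\alpha_\lambda$ at the reads of a block, and $\alpha$ at its final step. It meets the target on that block exactly when $\sum_j\psi(\alpha_j)=\lambda\psi(\alpha)$. Since the norms are equal, this gives $\sum_j\|\psi(\alpha_j)-\psi(\alpha)\|^2=0$, so every $\alpha_j$ equals $\alpha$. Solutions therefore correspond one-to-one to satisfying assignments of the padded program.

Along any path, each coordinate sums to at most $2\lambda B$. We can thus pack the $p^2$ coordinates of every $p$ blocks into one coordinate, as digits in base $3\lambda B$, without carries. The dimension becomes $m$.

Every packed entry of a label or of the target is at most $(3\lambda B)^{p^2}\le B^{p^2+p}$. A packed coordinate is non-zero on at most $p(\lambda R+1)2^\ell\le B^p$ arcs. Hence $t_i,\tau_i\le B^{p^2+2p}\le D$. Finally, there are at most $1+mp\lambda R+mp\le mD$ vertices. ∎

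### 5.3 Reductions to Parsing

We now encode a path system in a sentence. For the argmax, about $d$ words test one coordinate. For the partition function, cancellation lets about $d$ words test two.

**Theorem 4.** *For every $\delta>0$ there is a positive integer $C$ such that the following hold for all $R\ge2$ and $d\ge R^C$. Both reductions take time polynomial in $N$ and $d$, and produce instances with $\phi\equiv d$.*

*(a) Satisfiability of an $R$-program on $N$ variables reduces to one argmax instance with $d^{n/d}\le2^{(1+\delta)N}d^2$.*

*(b) Counting its satisfying assignments reduces to polynomially many partition functions, each with $d^{2n/d}\le2^{(1+\delta)N}d^4$.*

*Proof.* Choose a rational $0<\eta\le1/10$ with $(1+10\eta)(1+\eta)^2\le1+\delta$, and let $D=\lfloor\eta d\rfloor$. For $C$ large enough, Lemma 4 applies and $\log d\le(1+\eta)\log D$. We obtain a $D$-small path system with
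$$m\le(1+\eta)^2N/\log d+1. \tag{4}$$
Write $|u|$ for the sum of the entries of $u$, and let $K=1+\max_f|u_f|$.

**The common graph.** Start with the vertices of the system, taking $\sigma$ as the root. Subdivide each arc $f$ by $|u_f|$ new nodes, called *tokens*, of which $(u_f)_i$ have colour $i$. Within a subdivided arc, the edges that enter tokens are *chain edges*, and the last edge is the *closing edge*.

Add a path of new nodes, the *tail*, leading out of $\omega$. It visits first some *hubs*, specified below, and then one *keeper* for each vertex $v\notin\{\sigma,\omega\}$. The keeper of $v$ has an edge to $v$. All further edges go from hubs to tokens, or from hubs to new leaves called *pads*. Edges not mentioned have weight zero, and we consider only trees that avoid them.

Every tail node has just one possible head, so it is a descendant of $\omega$. The tree path from the root to $\omega$ therefore avoids the tail. It is the subdivision of a $\sigma$–$\omega$ path $\pi$.

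Call a tree *clean* if it has no chain or closing edge off this path. In a clean tree, the vertices off $\pi$ hang from their keepers, and the pads and the tokens off $\pi$ hang from hubs. Conversely, any $\pi$ with any such attachment to hubs gives a clean tree. All its nodes other than hubs have arity at most 2.

**Part (a).** Use one hub per colour $i$. It has edges to all tokens of colour $i$, and to $d-1-t_i+\tau_i\ge0$ pads of its own. A chain edge costs 2, the closing edge of $f$ costs $K-|u_f|$, and the other edges cost 0. The subdivision of $\pi$ then costs $JK+|u(\pi)|$.

Let $o_i$ be the number of tokens of colour $i$ that are off $\pi$ but are entered by chain edges. Counting its child on the tail, hub $i$ has arity
$$1+(d-1-t_i+\tau_i)+(t_i-u(\pi)_i-o_i)=d+\tau_i-u(\pi)_i-o_i.$$
An admissible tree thus has $u(\pi)+o\ge\tau$ in every coordinate. Its cost is at least
$$JK+|u(\pi)|+2|o|\ \ge\ JK+|\tau|+|o|.$$
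So a cost of $JK+|\tau|$ forces $o=0$ and $u(\pi)=\tau$. Conversely, the clean tree of a solution is admissible and has this cost.

There are at most $2mD$ vertices and keepers, and $d+\tau_i$ further nodes for colour $i$. Hence $n\le m(d+3D)$, and (4) gives the stated bound.

**Part (b).** We first allow negative rational weights and two indeterminates $X,Y$. A chain edge has weight $X$, and the closing edge of $f$ has weight $X^{K-|u_f|}Y^{|u_f|}$. Tail edges and edges out of keepers have weight 1.

Pair up the colours, adding a zero coordinate if $m$ is odd. A pair $(i,i')$ receives hubs $h_1,\dots,h_{D+1}$, two *spare* hubs, and
$$d-(t_i-\tau_i)-(t_{i'}-\tau_{i'})\ \ge\ 1$$
pads. Its *items* are these pads and the tokens of its two colours. There are $d+\tau_i+\tau_{i'}\le d+2D$ items.

Let $\gamma_1,\dots,\gamma_{D+1}$ solve the Vandermonde system
$$\sum_l\gamma_l\,l^{\,a}=\mathbf 1[a=t_i-\tau_i]\qquad(0\le a\le D).$$
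The edge from $h_l$ to an item has weight $l$ for a token of colour $i$, weight $\gamma_l$ for the first pad, and weight 1 otherwise. Divide the items evenly between the two spare hubs. Give each item an edge from its spare hub, weighted so that the item's edges from hubs have total weight zero. A spare hub has at most $d-1$ items, so it never violates its bound.

The subdivision of $\pi$ has weight $X^{JK}Y^{|u(\pi)|}$, and any further chain or closing edge raises the power of $X$. So only clean trees contribute to the coefficient of $X^{JK}Y^{|\tau|}$ in $Z^\phi$. That coefficient is
$$\sum_{\pi:\ |u(\pi)|=|\tau|}\ \prod_{(i,i')}F_{ii'}(\pi). \tag{5}$$
Here $F_{ii'}(\pi)$ is the total weight of the ways to attach the pair's items off $\pi$ to hubs, with at most $d-1$ items on each $h_l$. The number of these items is
$$M_{ii'}=d+\tau_i+\tau_{i'}-u(\pi)_i-u(\pi)_{i'}\ \ge\ 1.$$

Without the restriction on the $h_l$, the total weight would be a non-empty product of zero sums. Hence $F_{ii'}(\pi)=0$ whenever $M_{ii'}<d$. Since $|u(\pi)|=|\tau|$, the numbers $M_{ii'}$ average to $d$. A path therefore contributes to (5) only if they all equal $d$.

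In that case, the only forbidden attachments put all $d$ items on a single $h_l$. Thus
$$F_{ii'}(\pi)=0-\sum_l\gamma_l\,l^{\,t_i-u(\pi)_i}=-\mathbf 1[u(\pi)_i=\tau_i].$$
Together with $M_{ii'}=d$, the equation $u(\pi)_i=\tau_i$ also gives $u(\pi)_{i'}=\tau_{i'}$. So (5) is $(-1)^{\lceil m/2\rceil}$ times the number of solutions.

It remains to make the weights non-negative integers. The degree of $Z^\phi$ in each of $X$ and $Y$ is at most $nK$, so (5) can be interpolated from polynomially many integer points. At each point we clear denominators, using the fact that $Z^\phi$ is homogeneous of degree $n$ in the weights. We then add an integer $\xi$ to every edge weight. The partition function is a polynomial of degree at most $n$ in $\xi$. Its value at 0 follows from $n+1$ values of $\xi$ large enough to make all weights non-negative. All numbers involved have polynomially many bits.

Finally, $n\le2mD+\lceil m/2\rceil(d+3D+3)\le\frac{m+1}2(d+10D)$, and (4) gives the stated bound. ∎

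### 5.4 Consequences for General Algorithms

Below, $L$ denotes the input length.

**Theorem 5.** *Under Hypothesis BP, there are no $\varepsilon>0$ and $d_0$ such that one algorithm finds the argmax in time $d^{(1-\varepsilon)n/d}\mathrm{qp}(L)$ for all $d\ge d_0$. Independently of this hypothesis, the argmax is W[1]-hard with parameter $n/d$. Both statements hold for $\phi\equiv d$ and unary costs.*

*Proof.* We may assume $\varepsilon<1$. Given a program of size $S$, apply Theorem 4(a) with $\delta=\varepsilon$, $R=S$ and $d=\max(d_0,S^C)$. The supposed algorithm decides satisfiability in time $2^{(1-\varepsilon^2)N}\mathrm{qp}(S)$.

For the second claim, consider the search for a clique of size $s$ in a graph on $\nu\ge s$ vertices, where $\nu$ is a power of two. Let $N=s\log\nu$ variables name $s$ vertices. A $(\nu^2+1)$-program can read each pair of names in turn and check adjacency. With $\delta=1$ and $d=(\nu^2+1)^C$, Theorem 4(a) gives in polynomial time an instance with $n/d\le s+2$. ∎

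For the partition function, the hypothesis is necessary as well as sufficient.

**Theorem 6.** *Hypothesis #BP fails if and only if, for some $\varepsilon>0$ and $d_0$, one algorithm computes the partition function in time $d^{(2-\varepsilon)n/d}\mathrm{qp}(L)$ for all $d\ge d_0$. The same holds for the edge expectations.*

*Proof.* Each expectation is a partition function, and the expectations of the edges into any one word sum to $Z^\phi$. So it suffices to treat $Z^\phi$.

Suppose the algorithm exists, with $\varepsilon<1$. Apply Theorem 4(b) with $\delta=\varepsilon/2$, $R=S$ and $d=\max(d_0,S^C)$. This counts satisfying assignments in time $2^{(1-\varepsilon^2/4)N}\mathrm{qp}(S)$.

Conversely, suppose they can be counted in time $2^{(1-\varepsilon)N}\mathrm{qp}(S)$. Theorem 1 writes $(n!)^{\lfloor k\rfloor}Z^\phi$ as a sum of integers of polynomial length, indexed by the pairs $(I,y)$ of Lemma 1. Such a pair is described by two non-decreasing sequences of at most $k$ numbers in $\{0,\dots,n\}$: the elements of $I$, and the prefix sums of $y$.

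Each sequence has a code of $k\log d+O(k)$ bits. Store the low $\lceil\log d\rceil$ bits of each number directly, padding with zeros. The high parts are non-decreasing and at most $k$. Record them in a string of $\lfloor2k\rfloor$ bits, whose $l$-th one is at position $l$ plus the $l$-th high part. The terms are thus indexed by strings of $N=2k\log d+O(k)$ bits, where strings that are not codes contribute zero.

Checking and decoding a string, evaluating (3), and computing the determinant require only iterated sums and products of integers and univariate polynomials, comparisons, and an integer determinant. These have uniform circuits of polynomial size and polylogarithmic depth (Berkowitz, 1984; Cook, 1985). By Barrington's theorem, each bit of the positive part and of the negative part of a term is computed by a program of size $\mathrm{qp}(L)$ on these $N$ variables. The programs can be built in time $\mathrm{qp}(L)$.

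Count the satisfying assignments of each program, and combine the counts with the appropriate signs and powers of two. This gives $Z^\phi$ in time $2^{(1-\varepsilon)(2k\log d+O(k))}\mathrm{qp}(L)$, which is at most $d^{(2-\varepsilon)k}\mathrm{qp}(L)$ for large $d$. ∎

## 6 Discussion

Arity constraints become gradually cheaper as the bounds grow. The number of edge-factored models needed to express a uniform bound $d$ is $d^{(2\pm o(1))n/d}$ when $d$ and $n/d$ grow. Under Hypothesis BP, the same exponent governs the partition function, while the argmax with unary costs has half that exponent. In an optimal tree, the words of high arity are nearly determined by the edge weights. In a sum over trees, the identity of such a word carries about as much information as its arity, and Theorem 4(b) uses both.

Three questions remain. Theorems 5 and 6 use instances in which $d$ grows with the input, so they give no lower bound for a single fixed $d$. Theorem 2 is polynomial in the magnitude of the costs, and we do not know whether its bound holds for costs in binary. Finally, Theorem 4(a) needs non-zero costs, so merely deciding whether an admissible tree exists may be easier than finding the best one.

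## References

H. Abasi, N. H. Bshouty, A. Gabizon, and E. Haramaty. 2014. On r-simple k-path. In *Proc. MFCS*.

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. 2019. SETH-based lower bounds for subset sum and bicriteria path. In *Proc. SODA*.

A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. 2016. Simulating branching programs with edit distance and friends. In *Proc. STOC*.

D. A. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 38(1).

F. A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32(12).

S. J. Berkowitz. 1984. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3).

A. Björklund, P. Kaski, and I. Koutis. 2017. Directed Hamiltonicity and out-branchings via generalized Laplacians. In *Proc. ICALP*.

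N. Bojikian, A. Firbas, R. Ganian, H. P. Hoang, and K. Szilágyi. 2026. Fine-grained complexity of computing degree-constrained spanning trees. In *Proc. ICALP*.

M. Bonamy, Ł. Kowalik, M. Pilipczuk, A. Socała, and M. Wrochna. 2019. Tight lower bounds for the complexity of multicoloring. *ACM Transactions on Computation Theory*, 11(3).

J. L. Carter and M. N. Wegman. 1979. Universal classes of hash functions. *JCSS*, 18(2).

S. A. Cook. 1985. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64.

F. V. Fomin, F. Grandoni, D. Lokshtanov, and S. Saurabh. 2012. Sharp separation and applications to exact and parameterized algorithms. *Algorithmica*, 63(3).

A. Gabizon, D. Lokshtanov, and M. Pilipczuk. 2015. Fast algorithms for parameterized problems with relaxed disjointness constraints. In *Proc. ESA*.

G. Gutin, M. Wahlström, and M. Zehavi. 2021. r-simple k-path and related problems parameterized by k/r. *ACM Transactions on Algorithms*, 17(1).

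T. Koo, A. Globerson, X. Carreras, and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. In *Proc. EMNLP*.

M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. 2026. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. In *Proc. IWPT*.

J. Nederlof. 2013. Fast polynomial-space algorithms using inclusion-exclusion. *Algorithmica*, 65(4).

N. Nisan. 1991. Lower bounds for non-commutative computation. In *Proc. STOC*.

K. Pratt. 2019. Waring rank, parameterized and exact algorithms. In *Proc. FOCS*.

D. A. Smith and N. A. Smith. 2007. Probabilistic models of nonprojective dependency trees. In *Proc. EMNLP*.

W. T. Tutte. 1984. *Graph Theory*. Cambridge University Press.
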